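# Regret of photon-number stabilization via single-photon corrections: sharp exponents for almost every ideal set-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much time the single-photon feedback of cavity quantum electrodynamics loses by not knowing the photon number. We use the ideal Markov model of Silveira, Pereira da Silva and Rouchon, with a goal of $\bar n\ge1$ photons and at most $M$ photons initially. The regret is the expected number of steps spent off target, minus that of an optimal controller which is told the photon number. All results hold for almost every value of the two interaction parameters, as $M\to\infty$. For $\bar n=1$, the worst-case regret is $M^{2+o(1)}$ with the Lyapunov function of the 2012 experiment, and $M^{3/2+o(1)}$ once the small concave term of those authors is added. For larger goals the same improvement holds under an explicit ordering condition. Among Lyapunov feedbacks whose distance function is $(n-\bar n)^\gamma$ above the goal, the best exponent is $4/3$, and it requires $\gamma=5/3$. The optimal regret over all controllers is of order $\log M$.

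## I. INTRODUCTION

In the experiment of [14], a microwave field is steered to a photon-number (Fock) state $|\bar n\rangle$ by atoms that cross a cavity and are then detected. The controller chooses the role of each atom. It may absorb a photon ($u=-1$), emit one ($u=+1$), or perform a Quantum Non-Demolition (QND) measurement ($u=0$). The choice minimizes the expected next value of $\operatorname{Tr}(d(\mathbf N)\rho)$, where $\rho$ is the field state, $\mathbf N$ is the photon-number operator and $d(n)=(n-\bar n)^2$.

Following an idea of [1], Silveira, Pereira da Silva and Rouchon [11] added the term $-\epsilon\sum_n\rho_{nn}^2$ to this function. They proved almost sure convergence in the ideal model for initial states of finite support, and later treated detection errors and delays [12]. The simulations of [11] suggest that the added term also accelerates convergence. That paper leaves open how to choose $d$ and the gains for speed. We know of no earlier bound on the speed of this feedback.

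Even a controller that knows the photon number must wait for each correction to succeed. We therefore ask: *how much additional time does the feedback lose by not knowing the photon number, and how much of this loss is unavoidable?* We call the loss the regret, and take its worst case over initial states with at most $M$ photons.

For $\bar n\ge1$ and almost every choice of parameters in the ideal model, Theorem 1 gives the exact growth exponent for distances of order $n^\gamma$ with $1<\gamma\le2$, outside a borderline case. Under an ordering condition, any $\epsilon>0$ lowers the exponent of the quadratic distance from $2$ to $3/2$, and the order $\gamma=5/3$ lowers it to $4/3$. No other order does better. Theorem 2 shows that the unavoidable regret is only of order $\log M$.

Two ambiguities explain these exponents. Some high levels look almost like the goal to QND atoms. To chase them, the feedback must give high levels a large weight. Other high levels almost never release a photon, so they look like the vacuum to absorbing atoms. If their weight is large, the feedback keeps trying to empty a cavity that is already empty. The order $5/3$ balances the two effects.

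Levels of the second kind are known to cause slow mixing in the uncontrolled one-atom maser [3], [4]. The description by a hidden birth-and-death process is used for that model in [2]. Our likelihood-ratio and entropy estimates follow standard ideas of active hypothesis testing [5], [9]. Counting suboptimal actions, and bounding their number from below by a change of measure, come from adaptive control [7], [8]. In quantum control, [6] studies minimal expected arrival times by dynamic programming, and [13] obtains regret bounds for an unknown Hamiltonian phase in a system prepared afresh at each round. These works do not treat the present feedback.

Section II describes the model and defines the regret. Section III states the two theorems, and Section IV applies them to the quadratic distance. Sections V and VI contain the proofs, and Section VII concludes. Auxiliary results are proved in the Appendix.

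## II. IDEAL MARKOV MODEL AND REGRET

Fix $\bar n\ge1$, $\theta_0>0$ and $\phi_0\in\mathbb R$. As in [11], put $\phi_R=\pi/2-\bar n\phi_0$. The measurement operators act by

$$
\begin{aligned}
\mathbf M_g(0)|n\rangle&=\cos\tfrac{\phi_0n+\phi_R}{2}\,|n\rangle,&
\mathbf M_e(0)|n\rangle&=\sin\tfrac{\phi_0n+\phi_R}{2}\,|n\rangle,\\
\mathbf M_g(+1)|n\rangle&=\sin\tfrac{\theta_0\sqrt{n+1}}{2}\,|n+1\rangle,&
\mathbf M_e(+1)|n\rangle&=\cos\tfrac{\theta_0\sqrt{n+1}}{2}\,|n\rangle,\\
\mathbf M_g(-1)|n\rangle&=\cos\tfrac{\theta_0\sqrt n}{2}\,|n\rangle,&
\mathbf M_e(-1)|n\rangle&=\sin\tfrac{\theta_0\sqrt n}{2}\,|n-1\rangle .
\end{aligned}
$$

At step $k$, the outcome $y_k=y\in\{g,e\}$ has probability $\operatorname{Tr}(\mathbf M_y(u_k)\rho_k\mathbf M_y^\dagger(u_k))$. The state $\rho_{k+1}$ is the operator inside this trace, normalized. A *controller* chooses $u_k$ as a function of $y_0,\dots,y_{k-1}$, and this function may depend on $\rho_0$. Let $\mathbb D_M$ be the set of density operators supported on $\operatorname{span}\{|0\rangle,\dots,|M\rangle\}$.

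Call the outcome a *click* if it is $g$ for $u\in\{0,+1\}$, or $e$ for $u=-1$. Put

$$
s_n=\sin^2\tfrac{\theta_0\sqrt n}{2},\qquad q_n=\sin^2\Big(\tfrac\pi4-\tfrac{\phi_0(n-\bar n)}2\Big).
$$

We assume $s_n>0$ for all $n\geq1$, which holds for almost every $\theta_0$. At level $n$ the click probabilities are

$$\ell_n(-1)=s_n,\qquad \ell_n(0)=q_n,\qquad \ell_n(+1)=s_{n+1}.$$

Each measurement operator is a weighted shift. Hence the outcomes and the populations $p^k_n=\langle n|\rho_k|n\rangle$ have the following classical description, whether or not $\rho_0$ is diagonal. Draw $X_0$ with law $p^0$. At step $k$ a click occurs with probability $\ell_{X_k}(u_k)$. Set $X_{k+1}=X_k+u_k$ after a click, and $X_{k+1}=X_k$ otherwise. By Bayes' rule,

$$p_n^k=\mathbb P(X_k=n\mid y_0,\dots,y_{k-1}).$$

**Definition 1.** The *cost* and the *regret* of a controller started at $\rho_0\in\mathbb D_M$ are

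$$
J=\sum_{k\ge0}\mathbb E\big[1-\langle\bar n|\rho_k|\bar n\rangle\big],\qquad R=J-\operatorname{Tr}(H(\mathbf N)\rho_0),
$$

where $H(n)=\sum_{i=\min(n,\bar n)+1}^{\max(n,\bar n)}1/s_i$.

Thus $J$ is the expected number of steps with $X_k\ne\bar n$, and $H(n)$ is the cost of the rule $u_k=\operatorname{sign}(\bar n-X_k)$ started at level $n$. Call step $k$ a *mistake* if $u_k\neq\operatorname{sign}(\bar n-X_k)$, and let $\mathcal E$ be the expected number of mistakes.

**Proposition 1.** *For every controller and every $\rho_0\in\mathbb D_M$, one has $\mathcal E\le R\le2\mathcal E$. This remains true if the controller is told $X_0$.*

*Proof.* See Appendix A. ∎

In particular, $\operatorname{Tr}(H(\mathbf N)\rho_0)$ is the optimal cost when the photon number is revealed at time $0$.

## III. REGRET OF FOCK STATE STABILIZATION

### A. Lyapunov feedback

A *distance of order* $\gamma>0$ is a function $d$ such that $d(n)=(n-\bar n)^\gamma$ for $n\ge\bar n$ and $d(0)>d(1)>\dots>d(\bar n)$. For $\epsilon\ge0$, the feedback of [11] is

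$$
u_k\in\operatorname*{Argmin}_{u\in\{-1,0,1\}}\mathbb E[V_\epsilon(\rho_{k+1})\mid\rho_k,\,u_k=u],\qquad
V_\epsilon(\rho)=\operatorname{Tr}(d(\mathbf N)\rho)-\epsilon\sum_n\rho_{nn}^2 .\tag{1}
$$

Ties are broken by any fixed rule. Let $R_{d,\epsilon}(M)$ be the supremum of its regret over $\rho_0\in\mathbb D_M$. Define

$$b_0=0,\qquad b_m=\big(d(m-1)-d(m)\big)s_m\quad(1\le m\le\bar n).$$

We say that $d$ is *ordered* if $b_1<\dots<b_{\bar n}$, and that it *has an inversion* if $b_m>b_{m+1}$ for some $m<\bar n$. Ordered distances of every order exist: taking $d(m)=\sum_{i=m+1}^{\bar n}i/s_i$ for $m<\bar n$ gives $b_m=m$.

**Theorem 1.** *Let $\bar n\ge1$. For almost every $(\theta_0,\phi_0)$, the following holds for every distance $d$ of order $\gamma$ and every $\epsilon\ge0$.*

*(a) If $1<\gamma\le2$, then $R_{d,\epsilon}(M)=M^{\kappa+o(1)}$ as $M\to\infty$ in each of the following cases:*

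$$
\kappa=\begin{cases}
\max\{3-\gamma,\ (1+\gamma)/2\}&\text{if $d$ is ordered and }\epsilon>0,\\
\max\{3-\gamma,\ \gamma\}&\text{if $d$ is ordered and }\epsilon=0,\\
2&\text{if $d$ has an inversion.}
\end{cases}
$$

*(b) For every $\gamma>0$, one has $\liminf_{M\to\infty}\log R_{d,\epsilon}(M)/\log M\ge4/3$. The inequality is strict unless $\gamma=5/3$ and $\epsilon>0$.*

By (a), every ordered distance of order $5/3$ attains the exponent $4/3$ when $\epsilon>0$. The proof, given in Section V, has two steps.

**First Step.** The lower bounds come from mixtures of two Fock states on which (1) repeats an almost uninformative measurement.

**Second Step.** For an arbitrary $\rho_0\in\mathbb D_M$, each type of mistake is bounded in terms of the information that it produces.

### B. General controllers

**Theorem 2.** *Let $\bar n\ge1$. For almost every $(\theta_0,\phi_0)$ there are $c,C>0$ such that, for all large $M$:*

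*(a) there is a controller, depending on $M$ but not on $\rho_0$, with $R\le C\log M$ for every $\rho_0\in\mathbb D_M$;*

*(b) there is $\rho_0\in\mathbb D_M$ from which every controller has $R\ge c\log M$.*

The controller in (a) is constructed in Section VI. It first empties the cavity, and it recognizes the vacuum from the waiting times between the preceding absorptions.

## IV. THE QUADRATIC DISTANCE

Take $d(n)=(n-\bar n)^2$, as in [11] and [14], so that $b_m=(2(\bar n-m)+1)s_m$. For almost every $(\theta_0,\phi_0)$, the worst-case regrets over $\mathbb D_M$ are as follows.

| Controller | $d$ ordered (always so for $\bar n=1$) | $d$ has an inversion |
|---|---|---|
| (1) with $\epsilon=0$ | $M^{2+o(1)}$ | $M^{2+o(1)}$ |
| (1) with $\epsilon>0$ | $M^{3/2+o(1)}$ | $M^{2+o(1)}$ |
| optimal | $\Theta(\log M)$ | $\Theta(\log M)$ |

For comparison, Lemma 1 below gives $H(M)=M^{2+o(1)}$. So in the ordered case with $\epsilon>0$, the worst-case cost of (1) is $(1+o(1))H(M)$, which is asymptotically the least possible.

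With an inversion, the feedback can be far from optimal. The initial state used in Section V has optimal cost at most $M^{1+o(1)}$, while (1) has cost at least $cM^2$ from it.

For $\bar n\ge2$, an inversion occurs whenever $s_{\bar n}<3s_{\bar n-1}$. The values $\bar n=10$ and $\theta_0=6.28/\sqrt{11}$ simulated in [11] give $b_9\approx0.26$ and $b_{10}\approx0.02$. Hence, for almost all nearby parameters, no fixed gain $\epsilon$ improves the exponent. This is compatible with the shorter settling times observed there for one initial state with $M=15$.

## V. PROOF OF THEOREM 1 (LYAPUNOV FEEDBACK)

Throughout, $M$ is large. Positive constants $c,C$ may depend on $\bar n,\theta_0,\phi_0,d,\epsilon$, but not on $M$ or $\rho_0$. The notation $\tilde O(M^b)$ means at most $M^{b+o(1)}$, uniformly in $\rho_0$. We often use

$$|\sqrt{s_{n+t}}-\sqrt{s_n}|\le\frac{\theta_0t}{4\sqrt n}\qquad(n\ge1,\ t\ge0).\tag{2}$$

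The next three lemmas are proved in Appendices B–D. The first specifies the parameters for which both theorems hold.

**Lemma 1.** *For almost every $(\theta_0,\phi_0)$ and every fixed $m\ge0$:*

*(i) The $s_n$ are pairwise distinct and less than $1$. The $q_n$ are pairwise distinct and lie in $(0,1)$.*

*(ii) With terms of zero denominator omitted,*

$$\sum_{n\le x}\frac1{\sqrt{s_n}\,|q_n-q_m|}+\sum_{n\le x}\frac1{|s_n-s_{m+1}|}\le x^{1+o(1)}.$$

*(iii) For large $M$ there is $n\in[cM,M]$ with $s_n\le M^{-2+o(1)}$, $\ c/M\le s_{n+1}\le C/M$ and $q_n(1-q_n)\ge M^{-o(1)}$.*

*(iv) For large $M$ there is $n\le M$, tending to infinity with $M$, with $|q_n-q_m|\le C/M$ and $s_n\ge n^{-o(1)}$.*

By (ii), $\sum_{1\le n\le x}s_n^{-1/2}\le x^{1+o(1)}$. Also, the $n$-th terms in (ii) are at most $n^{1+o(1)}$. So for $0\le b\le1$, with the same omissions,

$$\sum_{n=1}^{2M}\frac{n^{-b}}{s_n(q_n-q_m)^2}+\sum_{n=1}^{2M}\frac{n^{-b}}{(s_n-s_{m+1})^2}=\tilde O(M^{2-b}).\tag{3}$$

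Put $a=\gamma-1$, $w_0=0$ and $w_n=(d(n)-d(n-1))s_n$. Then $w_m=-b_m$ for $m\le\bar n$, and $cn^as_n\le w_n\le Cn^as_n$ for $n>\bar n$.

For populations $p$, let $\sigma_u=\sum_np_n\ell_n(u)$. Let $Q(p,u)$ be the expected decrease of $V_\epsilon$ under the control $u$, and $Q_W(p,u)$ the expected increase of $\sum_n p_n^2$. The feedback maximizes $Q$.

**Lemma 2.** *One has $Q(p,0)=\epsilon Q_W(p,0)$ and*

$$Q(p,-1)=\sum_np_nw_n+\epsilon Q_W(p,-1),\qquad Q(p,+1)=-\sum_np_nw_{n+1}+\epsilon Q_W(p,+1).$$

*Moreover, for every level $m$,*

$$0\le Q_W(p,u)=\frac{\sum_np_n^2(\ell_n(u)-\sigma_u)^2}{\sigma_u(1-\sigma_u)}\le2\min\{\sigma_u,\,1-p_m\},$$

*where the quotient is read as $0$ if $\sigma_u=0$.*

In particular, the chosen control always has $Q\ge0$. Define

$$I(p,u)=\sum_np_n\big(\sqrt{\ell_n(u)}-\sqrt{\sigma_u}\big)^2,\qquad
\chi_u(n,m)=\frac{(\ell_n(u)-\ell_m(u))^2}{\max\{\ell_n(u),\ell_m(u)\}}.$$

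**Lemma 3.** *For every controller and every $\rho_0\in\mathbb D_M$:*

*(i) $\mathbb E\sum_kQ_W(p^k,u_k)\le1$ and $\mathbb E\sum_kI(p^k,u_k)\le\log(M+1)$.*

*(ii) For $n\ne m$ and $\lambda>0$, the expected number of steps with $X_k=n$, $u_k=u$ and $p^k_m\ge\lambda p_n^k$ is at most*

$$\frac{16}{\chi_u(n,m)}\min\Big\{\log(1+1/\lambda),\ \sqrt{(1-p^0_0)/\lambda}\Big\}.$$

Since $\chi_u(n,m)\ge(\ell_n(u)-\ell_m(u))^2$ and $\chi_{-1}(n,0)=s_n$, estimate (3) gives, for fixed $m$ and $u$,

$$\sum_{n<2M,\ n\ne m}1/\chi_u(n,m)=\tilde O(M^2).\tag{4}$$

By Proposition 1, it suffices to estimate $\mathcal E$.

### Proof of the First Step

Fix $m$, take $n$ from Lemma 1(iv), and start from a mixture of the levels $m$ and $n$. With $r=p_n/p_m$, Lemma 2 gives

$$\frac{Q(p,-1)}{p_m}\le w_m+r(w_n+2\epsilon),\qquad \frac{Q(p,+1)}{p_m}\le-w_{m+1}-r(w_{n+1}-2\epsilon).\tag{5}$$

The feedback chooses $u=0$ as long as both bounds are negative.

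Under repeated use of $u=0$, condition on either value of $X_0$. The likelihood ratio $Z_k$ of the other level to the true one is a martingale with $Z_0=1$ and $\mathbb EZ_k^2\le(1+C/M^2)^k$. By Kolmogorov's inequality, for each $\eta>0$ there is $c>0$ such that, with probability at least $1/2$, the ratio $r$ stays within a factor $1+\eta$ of its initial value for $cM^2$ steps.

*A level resembling the goal.* Take $m=\bar n$ and, initially, $r=cM^{-\max(a,0)}$ with $c$ small. Both bounds in (5) remain negative while $r$ stays within a factor $2$ of this value. When $X_0=n$, all these steps are mistakes. Hence, for every $\gamma>0$,

$$R_{d,\epsilon}(M)\ge cM^{\min\{2,\,3-\gamma\}}.\tag{6}$$

*An inversion.* Let $\gamma>1$ and $b_m>b_{m+1}$. Lemma 1(iv) and (2) give $w_n\to\infty$ and $w_{n+1}/w_n\to1$. Start from $r=\sqrt{b_mb_{m+1}}/w_n$. The bounds in (5) tend to $\sqrt{b_mb_{m+1}}-b_m<0$ and $b_{m+1}-\sqrt{b_mb_{m+1}}<0$. They remain negative when $r$ changes by a factor close enough to $1$. Since $\mathbb P(X_0=m)\ge1/2$ and $m<\bar n$,

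$$R_{d,\epsilon}(M)\ge cM^2.\tag{7}$$

For this state, $\operatorname{Tr}(H(\mathbf N)\rho_0)\le C+CH(n)/w_n\le M^{2-a+o(1)}$. With Theorem 2(a), this gives the bound on the optimal cost used in Section IV.

*A level resembling the vacuum.* Let $\gamma>1$ and take $n$ from Lemma 1(iii). Start from a mixture of the levels $0$ and $n$ with

$$p_0/p_n=r_0:=\eta\min\Big\{1,\ w_{n+1},\ \sqrt{w_nq_n(1-q_n)/\epsilon}\Big\}.$$

Here $\eta$ is a small constant, and the last entry is omitted if $\epsilon=0$. By concavity, $\sigma_0(1-\sigma_0)\ge p_nq_n(1-q_n)$. So, as long as $p_0/p_n\le2r_0$, Lemma 2 gives

$$Q(p,+1)\le p_0(b_1+2\epsilon)-p_nw_{n+1}<0,\qquad Q(p,0)\le\frac{2\epsilon p_0^2p_n}{q_n(1-q_n)}<p_nw_n\le Q(p,-1).$$

The feedback therefore chooses $u=-1$. If $X_0=0$, no click occurs, and $p_0/p_n=r_0(1-s_n)^{-k}\le2r_0$ for $k\le1/(2s_n)$. Thus $\mathcal E\ge cr_0/s_n$. Since $w_{n+1}\ge cM^{a-1}$ and $w_n\ge cM^as_n$,

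$$R_{d,\epsilon}(M)\ge\begin{cases}M^{\min\{2,\,\gamma\}-o(1)}&\text{if }\epsilon=0,\\ M^{\min\{2,\,(1+\gamma)/2\}-o(1)}&\text{if }\epsilon>0.\end{cases}\tag{8}$$

Estimates (6)–(8) prove part (b) and the lower bounds in part (a).

### Proof of the Second Step

Now let $0<a\le1$. Fix $K>\bar n$ such that $d(n+1)-d(n)\ge4\epsilon$ for $n\ge K$. From $Q_W(p,+1)\le2\sigma_{+1}$,

$$Q(p,+1)\le C\sum_{i<K}p_i-\frac12\sum_{i\ge K}p_iw_{i+1}.\tag{9}$$

So $u=+1$ requires a populated level below $K$. The diameter of the support of $p^k$ never increases. Hence all populated levels remain at most $M+K<2M$, and every weight used below satisfies $|w_n|\le CM$.

Let $\mathcal E(n,u)$ be the expected number of steps with $X_k=n$ and $u_k=u$. Equivalently, $\mathcal E(n,u)=\mathbb E\sum_k p_n^k\mathbf 1_{\{u_k=u\}}$. The mistakes are the pairs $(n,+1)$ with $n\geq\bar n$, the pairs $(n,0)$ with $n\ne\bar n$, and the pairs $(n,-1)$ with $n\le\bar n$. Since $\max\{2-a,1+a\}\ge3/2$, the next three propositions give all the upper bounds in Theorem 1(a).

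**Proposition 2.** *For every distance of order $\gamma\in(1,2]$, one has $\mathcal E=\tilde O(M^2)$ and*

$$\sum_{n\ge\bar n}\mathcal E(n,+1)+\sum_{n>\bar n}\mathcal E(n,0)=\tilde O(M^{2-a}).$$

*Proof.* Suppose that $u=+1$ and $X_k=n\ge K$. By (9), some $m<K$ has $p_m\ge cw_{n+1}p_n$. Lemma 3(ii), with $\log(1+x)\le x$, gives

$$\mathcal E(n,+1)\le\sum_{m<K}\frac{Cn^{-a}}{s_{n+1}(s_{n+1}-s_{m+1})^2}.$$

One of $s_{n+1}$ and $|s_{n+1}-s_{m+1}|$ is at least $s_{m+1}/2$. So (3) bounds the sum over $n$ by $\tilde O(M^{2-a})$.

Suppose that $u=+1$ and $\bar n\le X_k=n<K$. From $Q_W\le2(1-p_n)$,

$$p_nw_{n+1}\le\sum_{i\ne n}p_i(2\epsilon-w_{i+1}).$$

Hence some $i\ne n$ has $w_{i+1}<2\epsilon$ and $p_i\ge cp_n/M$. Along the levels with $w_{i+1}<2\epsilon$, one has $s_{i+1}\to0$ if $i\to\infty$. With Lemma 1(i), this gives $|s_{i+1}-s_{n+1}|\ge c$. By Lemma 3(ii), these steps contribute $O(M\log M)$.

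Suppose that $u=0$, and put $z=\epsilon Q_W(p,0)$. Then

$$\sum_ip_iw_i\le z,\qquad-\sum_ip_iw_{i+1}\le z.\tag{10}$$

If $X_k=n>\bar n$, the first inequality shows that either $p_nw_n\le2z$, or $p_m\ge cw_np_n$ for some $m\le\bar n$. The two parts of Lemma 3 give

$$\mathcal E(n,0)\le\frac{2\epsilon}{w_n}+\sum_{m\le\bar n}\frac C{w_n(q_n-q_m)^2}.$$

By (3), the sum over $n$ is $\tilde O(M^{2-a})$.

Finally, let $X_k=m\le\bar n$. If $p_i\le M^{-3}p_m$ for all $i\ne m$, the values of $Q$ at $u=-1,0,+1$ are $w_m,\,0,\,-w_{m+1}$ up to $O(1/M)$. The maximizer is then $\operatorname{sign}(\bar n-m)$. So a mistake requires $p_i>M^{-3}p_m$ for some $i\ne m$. Lemma 3(ii) and (4) bound the expected number of these mistakes by $\tilde O(M^2)$. ∎

**Proposition 3.** *If $d$ is ordered and of order $\gamma\in(1,2]$, then*

$$\sum_{m<\bar n}\mathcal E(m,0)+\sum_{m=1}^{\bar n}\mathcal E(m,-1)=\tilde O(M).$$

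*Proof.* Choose $\delta\in(0,1)$ with $(1+\delta)b_i<b_{i+1}$ for $0\le i<\bar n$. When $u=0$, (10) implies

$$\sum_ip_i\big((1+\delta)w_i-w_{i+1}\big)\le3z.$$

The coefficient of $p_i$ is positive for $i<\bar n$. By (2), it is nonnegative when $is_i>C_1$, for a large constant $C_1$. It is always at least $-CM$. So for $m<\bar n$, either $p_m\le Cz$, or $p_i\ge cM^{-2}p_m$ for some $i\ge\bar n$ with $is_i\le C_1$. Lemma 3 and (3) give

$$\mathcal E(m,0)\le C+C\log M\sum_{i=\bar n}^{2M}\frac{C_1}{is_i(q_i-q_m)^2}=\tilde O(M).$$

For the second sum, take a small $\eta>0$. Call step $k$ *revealing* if $u_k=-1$, $X_k\le\bar n$, and some level $n$ satisfies $p_n\ge M^{-3}p_{X_k}$ and $|s_n-s_{X_k}|\ge\eta$. By Lemma 3(ii), the expected number of revealing steps is $O(\eta^{-2}M\log M)$.

Consider a step that is not revealing, with $u_k=-1$ and $1\le X_k=m\le\bar n$. We claim that a click makes the next step revealing. Put

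$$\mathcal N=\{n\ne m:|s_n-s_m|<\eta\},\qquad G=\sum_{n\in\mathcal N}p_nw_n/p_m .$$

In the rest of this proof, $o(1)$ refers to $\eta\to0$ and $M\to\infty$. By Lemma 1(i), $\min\mathcal N\to\infty$. So, uniformly for $n\in\mathcal N$, (2) gives

$$w_n\to\infty,\qquad w_{n-1}/w_n\to1,\qquad s_n\to s_m,\qquad s_{n-1}\to s_m.$$

The levels outside $\mathcal N\cup\{m\}$ have populations below $M^{-3}p_m$. Using $Q_W\le2(1-p_m)$, we get

$$0\le Q(p,-1)/p_m=G-b_m+o(1)(1+G).\tag{11}$$

After a click, the new populations satisfy $p'_{n-1}/p'_{m-1}=p_ns_n/(p_ms_m)$. Up to errors $o(1)(1+G)$, the values of $Q(p',u)/p'_{m-1}$ at $u=-1,0,+1$ are therefore

$$G-b_{m-1},\qquad0,\qquad b_m-G.$$

By (11) and $b_{m-1}<b_m$, the first is at least $c(1+G)$ and the other two are at most $o(1)(1+G)$. So the next control is again $-1$.

Also $G\ge b_m/2$, so some $n\in\mathcal N$ has $p'_{n-1}\ge cM^{-2}p'_{m-1}$. For this $n$, we have $|s_{n-1}-s_{m-1}|\ge|s_m-s_{m-1}|/2\ge\eta$. This proves the claim, for a fixed small $\eta$ and all large $M$. A click has probability $s_m$, so $\mathcal E(m,-1)=O(M\log M)$. ∎

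It remains to count the attempts to remove a photon from the vacuum. This is where $\epsilon$ matters.

**Proposition 4.** *For every distance of order $\gamma\in(1,2]$, one has $\mathcal E(0,-1)=\tilde O(M^{3/2}+M^{1+a})$. If $\epsilon>0$, then also $\mathcal E(0,-1)=\tilde O(M^{1+a/2}+M^{2-a})$.*

*Proof.* Suppose that $u=-1$, and write $\sigma=\sigma_{-1}$. Lemma 2 gives

$$Q(p,-1)\le C\sum_{n\ge1}p_nn^as_n\le CM^a\sigma.$$

Together with $Q(p,+1)\le Q(p,-1)$ and (2), this yields

$$p_0\le C\sum_{n\ge1}p_nn^a(s_n+1/n).\tag{12}$$

*The general bound.* Let $S=\sum_{n=1}^{2M}n^{(a-1)/2}s_n^{-1/2}$. Summing over dyadic ranges gives $S=\tilde O(M^{(1+a)/2})$. Put

$$\lambda_n=M^{-3}\ \text{ if }s_n\ge1/n,\qquad\lambda_n=\frac{\eta\,n^{(1-a)/2}}{S\sqrt{s_n}}\ \text{ otherwise.}$$

Then $\sum_{n=1}^{2M}\lambda_nn^a(s_n+1/n)\le2\eta+O(1/M)$. For small $\eta$, (12) forces $p_n\ge\lambda_np_0$ for some $n\geq 1$. Since $\chi_{-1}(0,n)=s_n$, Lemma 3(ii) gives

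$$\mathcal E(0,-1)\le C\log M\sum_{n=1}^{2M}\sqrt{n/s_n}+CS^2=\tilde O(M^{3/2}+M^{1+a}).$$

*The bound for $\epsilon>0$.* Define

$$A_n=\frac1{\sqrt{s_n}\,|q_n-q_0|},\qquad A=\sum_{n=1}^{2M}A_n,\qquad\sigma_*=\frac{\eta}{M^{a/2}A},$$

with a new small constant $\eta$. By Lemma 1(ii), $M\le A=\tilde O(M)$. Since $I(p,-1)\ge p_0\sigma$, the steps with $\sigma>\sigma_*$ contribute at most $\log(M+1)/\sigma_*=\tilde O(M^{1+a/2})$.

Suppose now that $\sigma\le\sigma_*$. As $a\le1$, (12) gives $p_0\le CM^a\sigma_*+C(1-p_0)$, and $M^a\sigma_*\to0$. Hence $1-p_0\ge c_1$ for a constant $c_1>0$ independent of $\eta$. By Markov's inequality, the set

$$T=\{1\le n\le2M:s_n\le2\sigma/c_1\}$$

has mass at least $c_1/2$.

From $Q(p,0)\le Q(p,-1)$ and Lemma 2, we have $4\epsilon p_n^2(q_n-\sigma_0)^2\le CM^a\sigma$ for every $n$. Using this at the levels $0$ and $n$ gives

$$p_0p_n|q_n-q_0|\le CM^{a/2}\sqrt\sigma\,(p_0+p_n).$$

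Divide by $|q_n-q_0|$ and sum over $T$:

$$\frac{c_1}2p_0\le CM^{a/2}\sum_{n\in T}A_n\sqrt{\sigma s_n}\,(p_0+p_n).$$

The terms containing $p_0$ on the right total at most $CM^{a/2}A\sigma_*p_0=C\eta p_0$. For small $\eta$ they are absorbed on the left. For the other terms, use $\sqrt{\sigma s_n}\le2s_n+(\sqrt\sigma-\sqrt{s_n})^2$. With the deterministic set $T_*=\{1\le n\le2M:s_n\le2\sigma_*/c_1\}$, we obtain

$$p_0\le CM^{a/2}\Big(\sum_{n\in T_*}A_ns_np_n+A\,I(p,-1)\Big).\tag{13}$$

The number of jumps from $n$ to $n-1$ exceeds the number of jumps from $n-1$ to $n$ by at most one. Taking expectations,

$$s_n\,\mathcal E(n,-1)\le1+s_n\,\mathcal E(n-1,+1).$$

Every $n\in T_*$ satisfies $M^{a/2}A_ns_n\le C$ and, for large $M$, also $n>\bar n$. Summing (13) over time, the steps with $\sigma\le\sigma_*$ therefore contribute at most

$$CM^{a/2}A\log M+C\sum_{n\ge\bar n}\mathcal E(n,+1).$$

Proposition 2 bounds the last sum. This proves the proposition and Theorem 1. ∎

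## VI. PROOF OF THEOREM 2 (GENERAL CONTROLLERS)

### A. The controller

Let $L=\lceil B\log M\rceil$, with $B$ a large constant. The constants in the exponents below do not depend on $B$. The controller first searches for the vacuum, using three operations.

- An *attempt* is one atom with $u=-1$.
- A *probe* is one atom with $u=+1$. If it clicks, it is followed by atoms with $u=-1$ until the photon is removed again. These atoms do not count as attempts.
- A *test* is a sequence of probes. It fails as soon as the proportion of probes that have clicked falls below $s_1/2$. It succeeds if it completes $L$ probes without failing.

At level $n$, a probe clicks with probability $s_{n+1}$, restores the level, and uses $1+s_{n+1}/s_{n+1}=2$ atoms on average. A random walk with positive drift stays nonnegative forever with positive probability. So in the vacuum a test succeeds with probability at least some $\pi_0\in(0,1)$ independent of $L$. Fix $\beta>1$ with $\beta(1-\pi_0)<1$.

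The search runs in stages $i=0,1,\dots$. A stage ends as soon as one of its attempts clicks, so stage $i$ takes place at level $X_0-i$. Let $W_i$ be its number of failed attempts. Stage $i$ is *flagged* if

$$\Sigma_i:=\sum_{t=1}^{\min(i,L)}s_tW_{i-t}\le4L.$$

An unflagged stage consists only of attempts. A flagged stage begins with $L$ attempts. Then, for $j=1,2,\dots$, it runs one test followed by $\lceil\beta^j\rceil$ attempts.

The search stops when a test succeeds, or when a stage reaches $M^4$ failed attempts. Let $\tau$ be this time, which is almost surely finite. From then on the controller applies $u_k=\operatorname{sign}(\bar n-m_k)$. Here $m_k$ is a most probable current level, given all past outcomes and a uniform prior for $X_0$ on $\{0,\dots,M\}$.

### B. Proof of part (a)

For a fixed controller, $\mathcal E$ is linear in $p^0$. So we may fix $X_0=x\le M$. Draw the outcomes of all attempts in advance. The $W_i$ with $i<x$ are then independent, with $\mathbb P(W_i\ge j)=(1-s_{x-i})^j$.

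*The vacuum stage.* For $1\le t\le x$, we have $\mathbb P(s_tW_{x-t}\ge y)\le e^{-y}$, and so $\mathbb Ee^{s_tW_{x-t}/2}\le2$. Hence stage $x$ is unflagged with probability at most $2^Le^{-2L}\le e^{-L}$. Its expected number of atoms is at most

$$M^4e^{-L}+L+\sum_{j\ge1}(1-\pi_0)^j\lceil\beta^j\rceil+2L/\pi_0=O(L).$$

*The other stages.* Attempts above $\bar n$ are not mistakes. Attempts at the levels $1,\dots,\bar n$ number $O(1)$ on average. It remains to count probes.

Let $N_n$ be the expected number of tests at level $n=x-i\ge1$. Tests occur only if $\Sigma_i\le4L$ and $W_i\ge L$, and there are then at most $1+\log_\beta(1+W_i-L)$ of them. Independence and Jensen's inequality give

$$N_n\le C\,\mathbb P(\Sigma_i\le4L)\,e^{-Ls_n}\log(2/s_n).\tag{14}$$

By Lemma 1(ii), $s_n\ge M^{-3}$, so the logarithm is $O(\log M)$.

By (2) and Lemma 1(i), there is $\eta\in(0,1/8]$ such that $n\geq1$ and $s_n<\eta$ imply $s_{n+1}\le s_1/4$. The levels with $s_n\ge\eta$ have in total at most $CMe^{-\eta L}\log M$ tests on average, each with at most $L$ probes. For large $B$ their contribution is $O(1)$.

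At a level with $s_n<\eta$, Hoeffding's inequality shows that a test survives $j$ probes with probability at most $e^{-cj}$. It thus uses $O(1)$ atoms on average and succeeds with probability at most $e^{-cL}$. For such a level, put

$$\mu=s_n/8+1/L,\qquad t_*=\min\{i,\ L,\ \sqrt{n/L}\}.$$

For $1\le t\le t_*$, (2) gives $s_{n+t}\le2s_n+C/L\le\min\{C\mu,1/2\}$. The variable $W_{i-t}$ has parameter $s_{n+t}$, so

$$\mathbb Ee^{-\mu s_tW_{i-t}}=\frac{s_{n+t}}{s_{n+t}+(1-s_{n+t})(1-e^{-\mu s_t})}\le\frac1{1+\mu s_t/(4s_{n+t})}\le e^{-cs_t}.$$

The sequence $\theta_0\sqrt t$ is equidistributed modulo $2\pi$, so $\sum_{t\le y}s_t\sim y/2$. Markov's inequality now gives $\mathbb P(\Sigma_i\le4L)\le Ce^{4\mu L-ct_*}$. By (14),

$$N_n\le C\log(2/s_n)\,e^{-Ls_n/2}\big(e^{-c(x-n)}+e^{-cL}+e^{-c\sqrt{n/L}}\big).$$

Summed over $n\le x$, the first two terms contribute $O(\log M)$ for large $B$. For the third, use $\log(2/s)e^{-Ls/2}\le CL^{-1/4}s^{-1/2}$. Splitting the sum into blocks of length $L$ and applying Lemma 1(ii), we get

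$$L^{-1/4}\sum_{n\ge1}s_n^{-1/2}e^{-c\sqrt{n/L}}\le CL^{-1/4}\sum_{j\ge1}(jL)^{5/4}e^{-c\sqrt{j-1}}=O(L).$$

So the search makes $O(\log M)$ mistakes on average.

*After the search.* The search can stop outside the vacuum only through a successful test or $M^4$ failed attempts at a level $n\ge1$. For large $B$, the estimates above give

$$\mathbb P(X_\tau\ne0)\le CM\log M\,(e^{-\eta L}+e^{-cL})+Me^{-M}\le M^{-8}.$$

Now let $X_0$ be uniform on $\{0,\dots,M\}$, so that $\mathbb E(1-p_0^\tau)\le M^{-8}$. After time $\tau$, the control $+1$ requires a populated level below $\bar n$. Hence all populated levels stay at most $M+\bar n$.

A mistake with $X_k=n$ and $m_k=m$ implies $m\ne n$, $\min(m,n)\le\bar n$ and $p_m\ge p_n$. Apply Lemma 3(ii) from time $\tau$ with $\lambda=1$, and sum using (4). The expected number of later mistakes is at most

$$\tilde O(M^2)\,\mathbb E\sqrt{1-p_0^\tau}=\tilde O(M^{-2}).$$

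Conditioning on $X_0=x$ multiplies this bound by at most $M+1$. Proposition 1 completes the proof of (a). ∎

### C. Proof of part (b)

Take $n$ from Lemma 1(iii) and $\rho_0=\frac12(|0\rangle\langle0|+|n\rangle\langle n|)$. Write $\mathbb P_0$ and $\mathbb P_n$ for the laws given $X_0=0$ and $X_0=n$. Since $s_n,s_{n+1}\le C/M$, there is an integer $T\ge cM$ with $T\max(s_n,s_{n+1})\le1/4$. Put

$$\xi=\min\{q_0,\,1-q_0,\,1-s_1\},\qquad j=\Big\lfloor\frac{\log T}{2\log(1/\xi)}\Big\rfloor.$$

Let $\mathcal A$ be the event that, during the first $T$ steps, no atom with $u=\pm1$ clicks and at most $j$ controls differ from $-1$.

Suppose that $\mathbb P_n(\mathcal A)<1/2$. Under $\mathbb P_n$, the level stays at $n$ for $T$ steps with probability at least $3/4$. So with probability at least $1/4$ there are more than $j$ mistakes.

Suppose instead that $\mathbb P_n(\mathcal A)\ge1/2$. Along a history in $\mathcal A$, each step multiplies the likelihood ratio $\mathbb P_0/\mathbb P_n$ by at least $1$ if $u=-1$, and by at least $\xi$ otherwise. Thus $\mathbb P_0(\mathcal A)\ge\xi^j/2\ge1/(2\sqrt T)$. Under $\mathbb P_0$, such a history contains at least $T-j$ mistakes.

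In both cases,

$$R\ge\mathcal E\ge\frac12\min\Big\{\frac j4,\ \frac{T-j}{2\sqrt T}\Big\}\ge c\log M.\qquad∎$$

## VII. CONCLUDING REMARKS

For worst-case regret and almost every ideal set-up, Theorem 1 answers the design question of [11] within the class of power-law distances and constant gains. One should order the $b_m$, take $\gamma=5/3$, and use any $\epsilon>0$. By Theorem 2, even this choice loses polynomially more time than is necessary.

The results are asymptotic in $M$, and their constants depend on arithmetic properties of $\theta_0$ and $\phi_0$. They do not identify the best gain for a given small $M$. We have not determined the exact exponent when $\gamma\notin(1,2]$, or when the $b_m$ are nondecreasing with an equality. Gains depending on $n$, photon losses, detection errors and delays are also not covered.

## APPENDIX

### A. Proof of Proposition 1

Put $r(n,u)=\mathbf 1_{\{n\ne\bar n\}}+\ell_n(u)(H(n+u)-H(n))$, with $r(0,-1)=1$. A jump between $i-1$ and $i$ has probability $s_i$ in either direction and changes $H$ by $\pm1/s_i$. Hence $r=0$ if $u=\operatorname{sign}(\bar n-n)$, and $r\in\{1,2\}$ otherwise. By telescoping,

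$$\sum_{k<T}\mathbb P(X_k\ne\bar n)=\mathbb EH(X_0)-\mathbb EH(X_T)+\mathbb E\sum_{k<T}r(X_k,u_k).$$

Since $H\ge0$, this gives $R\le2\mathcal E$.

For the lower bound we may assume $J<\infty$, so that $\mathbb P(X_T\ne\bar n)\to0$. Apply the same identity to the bounded function $H(\min(n,N))$, where $N>\max(M,\bar n)$. Its expectation at $X_T$ tends to $0$. The corresponding function $r$ is nonnegative, and it is unchanged for $n<N$. Thus $R$ is at least the expected number of mistakes made below level $N$. Let $N\to\infty$. ∎

### B. Proof of Lemma 1

(i) The exceptional parameters lie in the zero sets of countably many nonzero analytic functions.

(ii) We use the identity

$$\frac1{\sin^2x-\sin^2y}=\frac{\cot(x-y)-\cot(x+y)}{\sin2y},$$

with $\sin^2y=q_m$ or $s_{m+1}$. By (i), $\sin 2y\neq0$. Each series in (ii) is therefore dominated, up to a constant, by two series $\sum Y_n$. Each $Y_n$ has the form $|\sin(\omega\theta_0)|^{-1}$ or $|\sin(\omega\theta_0)\sin(\omega'\phi_0+\psi)|^{-1}$, with $|\omega|,|\omega'|\ge1$ for large $n$.

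For $0<\nu<1$, the integrals of $Y_n^\nu$ over a bounded rectangle are bounded uniformly in large $n$. So $\sum_nY_n^\nu n^{\nu-2}<\infty$ almost everywhere, and

$$\sum_{n\le x}Y_n\le\Big(\sum_{n\le x}Y_n^\nu\Big)^{1/\nu}=O(x^{(2-\nu)/\nu}).$$

Let $\nu\to1$ along a sequence.

(iii) We use a standard second-moment argument from metric Diophantine approximation (compare [10]). Put $\alpha=(2\pi/\theta_0)^2$, $N=2^i$ and $\psi=i^2/N$, with $i$ large. Let $f$ be the indicator of the points within $\psi$ of an integer, and let $F(\alpha)=\sum_{N<j\le2N}f(\alpha j^2)$. On a unit interval, $F$ has mean $2\psi N$.

The Fourier coefficients satisfy $|\hat f(h)|\le\min(2\psi,1/|h|)$. With $D=\gcd(j,j')^2$, the covariance of $f(\alpha j^2)$ and $f(\alpha j'^2)$ is

$$\sum_{h\ne0}\hat f(hj^2/D)\,\hat f(hj'^2/D)\le\sum_{h\ne0}\min\Big(2\psi,\frac D{|h|N^2}\Big)^2\le\frac{8\psi D}{N^2}.$$

Since $\sum_{j,j'\le2N}\gcd(j,j')^2\le8N^3$, the variance of $F$ is at most $64\psi N$. So $F$ vanishes on a subset of measure at most $16/i^2$.

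By the Borel–Cantelli lemma, for almost every $\theta_0$ and all large $i$, there are $j\in(N,2N]$ and an integer $n_i$ with $|n_i-\alpha j^2|\le\psi$. Take the least such $j$. As $\theta_0\sqrt n/2=\pi\sqrt{n/\alpha}$, we obtain

$$n_i\asymp4^i,\qquad s_{n_i}\le Ci^4/n_i^2,\qquad s_{n_i+1}\sim\theta_0^2/(16n_i).$$

Fix $\theta_0$. A second application of Borel–Cantelli shows that, for almost every $\phi_0$ and all large $i$,

$$4q_{n_i}(1-q_{n_i})=\cos^2(\phi_0(n_i-\bar n))\ge i^{-4}.$$

Take the largest $i$ with $n_i\le M$.

(iv) Let $j_i$ be the continued-fraction denominators of the irrational number $\phi_0/2\pi$. Choose $i$ with $j_i\le M-m<j_{i+1}$, and put $n=m+j_i$. Then $j_i\phi_0/2\pi$ is within $1/j_{i+1}$ of an integer, so $|q_n-q_m|\le C/M$. For fixed $\phi_0$, Borel–Cantelli gives $s_{m+j_i}\ge i^{-4}$ for almost every $\theta_0$ and all large $i$. Finally, $i=O(\log j_i)$. ∎

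### C. Proof of Lemma 2

The terms involving $w_n$ follow from the jump probabilities. Up to a shift of indices, which preserves $\sum_n p_n^2$, the two possible next populations are

$$p'_n=p_n\ell_n(u)/\sigma_u,\qquad p''_n=p_n(1-\ell_n(u))/(1-\sigma_u).$$

Since $p=\sigma_up'+(1-\sigma_u)p''$, we have $Q_W=\sigma_u(1-\sigma_u)\sum_n(p'_n-p''_n)^2$, as in the computation of [11] for $u=0$. This gives the formula and the bound $2\sigma_u$. Also $Q_W\le1-p_m^2\le2(1-p_m)$. ∎

### D. Proof of Lemma 3

Write $\mathrm{KL}$ for relative entropy, and recall that $\mathrm{KL}(\mu\|\nu)\ge\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$.

(i) The first sum telescopes. The Shannon entropy of $p^k$ is invariant under shifts and is initially at most $\log(M+1)$. Its conditional expected decrease at a step with control $u$ is

$$\sum_np_n\,\mathrm{KL}\big(\mathrm{Bernoulli}(\ell_n(u))\,\|\,\mathrm{Bernoulli}(\sigma_u)\big)\ge I(p,u).$$

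(ii) Put $j=m-n$ and $\Lambda_k=p^k_{X_k+j}/p^k_{X_k}$, where negative levels have population zero. The denominator is almost surely positive. If $\Lambda_k=0$, it stays zero.

Otherwise, condition on $X_0$ and the past outcomes. Let $\mu$ and $\mu'$ be the laws of $y_k$ at the levels $X_k$ and $X_k+j$. Then $\Lambda_{k+1}=\Lambda_k\mu'(y_k)/\mu(y_k)$. With $t=\Lambda_k/(\Lambda_k+\lambda)$, the nonnegative process $\log(1+\Lambda_k/\lambda)$ has conditional expected decrease

$$\mathrm{KL}\big(\mu\,\|\,(1-t)\mu+t\mu'\big)\ge0.$$

On the steps being counted, $t\ge1/2$, and this decrease is at least

$$\Big(\sqrt{\ell_n(u)}-\sqrt{(1-t)\ell_n(u)+t\ell_m(u)}\Big)^2\ge\chi_u(n,m)/16.$$

Their expected number is thus at most $16\,\mathbb E\log(1+\Lambda_0/\lambda)/\chi_u(n,m)$. The first bound follows from $\mathbb E\Lambda_0\le1$ and Jensen's inequality. The second follows from $\log(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality, which gives

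$$\mathbb E\sqrt{\Lambda_0}=\sum_{i\ge0}\sqrt{p^0_i\,p^0_{i+|j|}}\le\sqrt{1-p^0_0}.\qquad∎$$
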